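\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,bm,enumerate,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\def\Re{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Diag}{Diag}
\allowdisplaybreaks

\begin{document}
\title{On the Approximability of Sparse Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Approximability of Sparse CCA}
\institute{}
\maketitle

\begin{abstract}
Sparse Canonical Correlation Analysis (SCCA) selects $s_1$ out of $n$ variables and $s_2$ out of $m$ variables so that linear combinations of the two selections are as correlated as possible. Li, Dey, and Xie observed that SCCA contains sparse PCA, sparse SVD, and sparse regression, and proposed greedy and local search algorithms for it without performance guarantees. This paper studies how well SCCA can be approximated. Let $s=\min\{s_1,s_2\}$, let $\gamma_1,\gamma_2$ be the smallest sparse eigenvalues of the two correlation matrices, and let
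\[
\rho=\min\big\{s^{1/4},\sqrt{n/s_1}\big\}\cdot\min\big\{s^{1/4},\sqrt{m/s_2}\big\}.
\]
We prove that (i) a deterministic polynomial-time algorithm has approximation ratio $5\rho/\sqrt{\gamma_1\gamma_2}$, where $\rho\le\min\{n,m\}^{1/3}$; (ii) this ratio has the optimal exponent in all six parameters simultaneously, assuming the conjectured hardness of detecting a sparse negative spike; and (iii) it is NP-hard to distinguish correlation $1-\epsilon$ from correlation $\epsilon$, even when both correlation matrices have smallest eigenvalue at least $1-\epsilon$.
\end{abstract}

\section{Introduction}
Canonical Correlation Analysis (CCA), due to Hotelling \cite{hotelling}, finds the most correlated pair of linear combinations of two groups of variables. When the groups are large, as in genomics, one wants combinations that involve only a few variables \cite{witten}. Following Li, Dey, and Xie \cite{ldx}, we consider the problem
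\begin{equation}\label{scca}
v^*:=\max_{\bm x\in\Re^n,\,\bm y\in\Re^m}\big\{\bm x^\top\bm A\bm y:\ \bm x^\top\bm B\bm x\le1,\ \bm y^\top\bm C\bm y\le1,\ \|\bm x\|_0\le s_1,\ \|\bm y\|_0\le s_2\big\}.\tag{SCCA}
\end{equation}
Here $s_1\in[n]$, $s_2\in[m]$, and $\left(\begin{smallmatrix}\bm B&\bm A\\ \bm A^\top&\bm C\end{smallmatrix}\right)$ is a rational positive semidefinite matrix with positive diagonal.

The problem is NP-hard. Besides an exact method, \cite{ldx} offers greedy and local search algorithms for lower bounds and a semidefinite relaxation for upper bounds, and evaluates them numerically. We ask how close to $v^*$ any polynomial-time method can be guaranteed to come.

The answer depends on how collinear the variables within each group are. For $\gamma_1,\gamma_2\in(0,1]$, call an instance \emph{$(\gamma_1,\gamma_2)$-regular} if
\begin{equation}\label{eq:regular}
\bm x^\top\bm B\bm x\ge\gamma_1\,\bm x^\top\Diag(\bm B)\bm x,\qquad
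\bm y^\top\bm C\bm y\ge\gamma_2\,\bm y^\top\Diag(\bm C)\bm y
\end{equation}
whenever $\|\bm x\|_0\le s_1$ and $\|\bm y\|_0\le s_2$. This is the usual lower sparse eigenvalue condition. It allows the singular matrices that arise from small samples, and it does not restrict large eigenvalues. Throughout, we write
\begin{equation}\label{eq:rho}
\begin{gathered}
s:=\min\{s_1,s_2\},\qquad \gamma:=\sqrt{\gamma_1\gamma_2},\\
\rho:=\min\big\{s^{1/4},\sqrt{n/s_1}\big\}\cdot\min\big\{s^{1/4},\sqrt{m/s_2}\big\}.
\end{gathered}
\end{equation}
An algorithm has \emph{ratio} $\beta$ if it returns a feasible solution of value at least $v^*/\beta$.

\subsection{Main contributions}
Our results identify $\rho/\gamma$ as the approximation threshold of \ref{scca}.
\begin{enumerate}[(i)]
\item Section~\ref{sec:alg} gives a deterministic polynomial-time algorithm with ratio $5\rho/\gamma$. It runs forward selection from $O(n+m)$ starting vectors and does not need to know $\gamma_1,\gamma_2$. Since $\rho\le\min\{n,m\}^{1/3}$, the guarantee survives however large the larger group is.
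\item Section~\ref{sec:lower} shows that the ratio cannot be improved by a factor $s^{\epsilon}$, for any fixed $\epsilon>0$. This holds along polynomial scalings of $(n,m,s_1,s_2,\gamma_1,\gamma_2)$ in which each budget is polynomially smaller than its dimension. It also applies to every relaxation solvable in polynomial time. The result is conditional on an average-case assumption, Hypothesis~1 below.
\item Section~\ref{sec:np} assumes only $\mathrm P\ne\mathrm{NP}$ and rules out every constant ratio, even for $\gamma_1,\gamma_2$ arbitrarily close to one. The hard instances have $v^*\ge1-\epsilon$ or $v^*\le\epsilon$, whereas $0\le v^*\le1$ always holds.
\end{enumerate}
We do not obtain the polynomial lower bound in (ii) from $\mathrm P\ne\mathrm{NP}$. Both lower bounds use nondiagonal covariance matrices, so they make no claim about sparse PCA or sparse SVD.

\subsection{Relevant literature}
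\textit{SCCA.} Greedy methods for the cardinality-constrained problem appear in \cite{wiesel,ldx}, and an $\ell_1$ surrogate in \cite{witten}. Asteris et al.\ \cite{asteris} treat $\bm B,\bm C$ as identity matrices and obtain additive guarantees from a low-rank approximation of $\bm A$. Gao, Ma, and Zhou \cite{gmz} study estimation when the population canonical directions are sparse, and prove a computational barrier under the planted clique hypothesis. We know of no earlier tight approximation bound for general $\bm B$ and $\bm C$.

\noindent\textit{Algorithms for the three special cases.} For sparse regression, Das and Kempe \cite{daskempe} showed that forward selection has a ratio depending only on a smallest sparse eigenvalue. For sparse PCA, Chan, Papailiopoulos, and Rubinstein \cite{chan} obtained the ratio $\min\{\sqrt s,n/s\}\le n^{1/3}$ by truncating columns and the leading eigenvector. Li and Xie \cite{lixie} obtained $\min\{\sqrt s,\sqrt{nm/(s_1s_2)}\}$ for sparse SVD. These two papers are the closest to our algorithm, and three of our five kinds of starting vectors are adapted from theirs.

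Applying their algorithms to \ref{scca} by ignoring the correlations within each group loses a factor depending on the largest sparse eigenvalues. We avoid this loss. In addition, $\rho$ never exceeds the ratio of \cite{lixie} and can be polynomially smaller. For given $m$, that ratio can be as large as $\sqrt m$, while $\rho\le m^{1/3}$.

\noindent\textit{Hardness.} Sparse PCA has no PTAS unless $\mathrm P=\mathrm{NP}$, and no constant ratio under the Small-Set Expansion Hypothesis \cite{chan}. A form of that hypothesis gives a condition-number barrier for sparse least squares \cite{lmw}, and planted clique gives lower bounds for sparse matrix norms \cite{thz}. Negatively spiked models have been used to study certification problems and sparse regression \cite{bkw,brennan,dkwb,kkmr,bdt}. Section~\ref{sec:lower} starts from the same models. Bhattiprolu \cite{bhattiprolu} recently proved that the $\ell_1\to\ell_2$ distortion of a subspace is NP-hard to approximate. Section~\ref{sec:np} reduces that type of problem to \ref{scca}. The underlying hardness statement, Proposition~\ref{prop:gap}, is not claimed as new.

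\smallskip
\noindent\textbf{Notations:} Vectors and matrices are bold, $\bm e_i$ is a coordinate vector, and $[n]:=\{1,\dots,n\}$. The matrix $\Diag(\bm B)$ is the diagonal part of $\bm B$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bm x\|_{\bm H}:=(\bm x^\top\bm H\bm x)^{1/2}$ for $\bm H\succeq\bm0$. An expectation over a finite set refers to the uniform distribution.

\section{An approximation algorithm for SCCA}\label{sec:alg}
Rescaling a variable changes neither $v^*$ nor \eqref{eq:regular}. In this section we therefore assume that $\bm B$ and $\bm C$ have unit diagonal. Factor the joint covariance matrix as
\[
\bm B=\bm U^\top\bm U,\qquad \bm C=\bm V^\top\bm V,\qquad \bm A=\bm U^\top\bm V,
\]
so that the columns of $\bm U$ and $\bm V$ are unit vectors. The analysis uses the norms
\[
N_1(\bm x):=\|\bm U\bm x\|+\frac{\|\bm x\|_1}{\sqrt{s_1}},\qquad
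N_2(\bm y):=\|\bm V\bm y\|+\frac{\|\bm y\|_1}{\sqrt{s_2}}.
\]

\subsection{Rounding by two forward selections}
\emph{Forward selection} on $\bm U$ with target $\bm t$ picks $s_1$ columns one at a time. Each new column maximizes the length of the projection of $\bm t$ onto the span of the chosen columns. Let $\bm p^\ell$ be this projection after $\ell$ steps, with $\bm p^0=\bm0$. We record the \emph{final fit} $\bm p:=\bm p^{s_1}$. We also record the \emph{intermediate fit} $\bm q:=\bm p^{\ell-1}$, where $\ell$ is a step with the smallest gain $\|\bm p^\ell\|^2-\|\bm p^{\ell-1}\|^2$. Forward selection on $\bm V$ is defined in the same way, with $s_2$ steps.

The next estimate is of a type standard in greedy approximation \cite{barron}.

\begin{lemma}\label{lem:fs}
We have $\|\bm q\|\le\|\bm p\|$ and $\|\bm U^\top(\bm t-\bm q)\|_\infty\le\|\bm p\|/\sqrt{s_1}$. Consequently,
\[
|\bm x^\top\bm U^\top\bm t|\le\|\bm p\|\,N_1(\bm x)\qquad\text{for all }\bm x\in\Re^n.
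\]
The same holds with $(\bm V,s_2,N_2)$ in place of $(\bm U,s_1,N_1)$.
\end{lemma}
\noindent\textit{Proof.}
The gains are nonnegative and sum to $\|\bm p\|^2$. Hence $\|\bm q\|\le\|\bm p\|$, and the step taken from $\bm q$ gains at most $\|\bm p\|^2/s_1$. Adding the best multiple of the unit vector $\bm U\bm e_i$ to $\bm q$ reduces the squared distance to $\bm t$ by $(\bm e_i^\top\bm U^\top(\bm t-\bm q))^2$. The step taken does at least as well, which gives the second bound. The last follows by writing $\bm t=\bm q+(\bm t-\bm q)$. \qed

\smallskip
We \emph{round} a starting vector $\bm y\in\Re^m$, which need not be sparse, as follows. Forward selection on $\bm U$ with target $\bm V\bm y$ gives a final fit $\bm p$. Forward selection on $\bm V$ with target $\bm p$ then gives a final fit $\bm p'$. Define the \emph{score} of $\bm y$ as $\|\bm p'\|/\|\bm p\|$, or as zero if $\bm p=\bm0$. A positive score is the cosine of the angle between $\bm p$ and $\bm p'$. So every score is the value of a feasible solution of \ref{scca}.

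\begin{lemma}\label{lem:round}
If $\bm y$ has score at most $\alpha$, then $\|\bm p\|\le\alpha N_2(\bm y)$ and
\begin{equation}\label{eq:round}
|\bm x^\top\bm A\bm y|\le\alpha\,N_1(\bm x)\,N_2(\bm y)\qquad\text{for all }\bm x\in\Re^n.
\end{equation}
\end{lemma}
\noindent\textit{Proof.}
Lemma~\ref{lem:fs} for the second selection gives
\[
\|\bm p\|^2=\bm y^\top\bm V^\top\bm p\le\|\bm p'\|N_2(\bm y)\le\alpha\|\bm p\|N_2(\bm y).
\]
This proves the first claim. Lemma~\ref{lem:fs} for the first selection then gives \eqref{eq:round}. \qed

\subsection{Choosing the starting vectors}
Let $\lambda_1:=n/s_1$, $\lambda_2:=m/s_2$, and $\bm H:=(\bm C+\lambda_2\bm I)^{-1}$. For $j\in[m]$, let $\bm q_j$ be the intermediate fit of forward selection on $\bm U$ with target $\bm V\bm e_j$. Set
\begin{equation}\label{eq:split}
\bm Q:=[\bm q_1,\dots,\bm q_m],\qquad \bm R:=\bm U^\top(\bm V-\bm Q),\qquad\text{so that}\quad \bm A=\bm R+\bm U^\top\bm Q.
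\end{equation}
Thus $\bm R$ is the cross-covariance left after regressing each variable of the second group on a few variables of the first. We use five kinds of starting vectors:
\begin{enumerate}[(a)]
\item $\bm e_j$ for $j\in[m]$;
\item $\bm H\bm A^\top\bm e_i$ for $i\in[n]$;
\item $\bm H\bm R^\top\bm e_i$ for $i\in[n]$;
\item $\bm H\bm Q^\top\bm\xi$ for $\bm\xi$ in an orthonormal basis of the column space of $\bm U$; and
\item the vector $\bm y^0$ of a pair $(\bm x^0,\bm y^0)$ that attains at least $4/5$ of the ridge CCA value \cite{vinod}
\begin{equation}\label{eq:ridge}
\sigma:=\max_{\bm x\ne\bm0,\,\bm y\ne\bm0}\ \frac{\bm x^\top\bm A\bm y}{\|\bm x\|_{\bm B+\lambda_1\bm I}\,\|\bm y\|_{\bm C+\lambda_2\bm I}}.
\end{equation}
\end{enumerate}

\begin{proposition}\label{prop:starts}
Suppose that the instance is $(\gamma_1,\gamma_2)$-regular and that all starting vectors (a)--(e) have score at most $\alpha$. Then
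\begin{enumerate}[(i)]
\item $\gamma v^*\le4\alpha\sqrt{s_2}$;
\item $\gamma v^*\le5\alpha\,s^{1/4}\sqrt{\lambda_2}$; and
\item $\gamma v^*\le5\alpha\sqrt{\lambda_1\lambda_2}$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix A.1. \qed

\smallskip
Part (ii) is the main step. For an optimal $\bm x^*$, it expands $\bm A^\top\bm x^*$ in vectors that the algorithm has tried. Expanding in the rows of $\bm A$ costs $\|\bm x^*\|_1$, which is of order $\sqrt{s_1}$. The entries of $\bm R$ are $O(\alpha/\sqrt{s_1})$, so expanding by \eqref{eq:split} cancels this cost. The resulting bound involves neither $n$ nor $s_1$.

Algorithm~\ref{alg} in Appendix B rounds all these vectors, repeats the computation with the two groups exchanged, and returns the best solution found.

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} is deterministic, runs in polynomial time, and has ratio $5\rho/\gamma$ on every $(\gamma_1,\gamma_2)$-regular instance of \ref{scca}.
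\end{theorem}
\noindent\textit{Proof.}
Let $\alpha$ be the value returned. Proposition~\ref{prop:starts}, applied to both orders of the groups, gives
\[
\gamma v^*\le5\alpha\min\Big\{\sqrt s,\ s^{1/4}\sqrt{\lambda_1},\ s^{1/4}\sqrt{\lambda_2},\ \sqrt{\lambda_1\lambda_2}\Big\}=5\alpha\rho.
\]
The running time is verified in Appendix B. \qed

\begin{corollary}\label{cor:third}
The ratio of Algorithm~\ref{alg} is at most $5\min\{n,m\}^{1/3}/\gamma$.
\end{corollary}
\noindent\textit{Proof.}
We have $\rho\le s_2^{1/2}$ and $\rho\le m^{1/2}s_2^{-1/4}$. Multiplying the first inequality by the square of the second gives $\rho^3\le m$. By symmetry, $\rho^3\le n$. \qed

\section{A matching lower bound}\label{sec:lower}
This section shows that the ratio of Theorem~\ref{thm:alg} is essentially the best possible. One reduction covers all four regimes of the minima in \eqref{eq:rho}, together with the dependence on $\gamma_1$ and $\gamma_2$.

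\subsection{The negative-spike hypothesis}
Fix $\delta\in(0,1)$ and $a\ge1$. For an integer $k$, let $d:=k^2$ and $r:=\lceil k^{2-\delta}\rceil$. Consider two distributions of a matrix $\bm W\in\Re^{r\times d}$.
\begin{itemize}
\item \emph{Null:} the rows are independent samples from $\mathcal N(\bm0,\bm I)$.
\item \emph{Planted:} $\bm u$ is uniform among the vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Given $\bm u$, the rows are independent samples from $\mathcal N(\bm0,\bm I-(1-k^{-a})\bm u\bm u^\top)$.
\end{itemize}

\noindent\textbf{Hypothesis 1.} \emph{For all fixed $\delta$ and $a$, no randomized algorithm running in time polynomial in $k$ distinguishes the two distributions with error probability tending to zero.}

\medskip
This is the conjecture that efficient detection of a $k$-sparse negative spike needs about $k^2$ samples. Versions of it, with low-degree lower bounds as evidence, appear in \cite{dkwb,kkmr,bdt}. Appendix A.4 checks the low-degree bound for our parameters. The variance along $\bm u$ is inverse polynomial, which puts the problem outside the range of the lattice algorithms for noiseless models \cite{zadik}. We do not know how to derive Hypothesis~1 from the planted clique hypothesis.

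For the null distribution we use the following published estimate.

\begin{lemma}[{\cite[Theorem 1]{rwy}}]\label{lem:rwy}
There are absolute constants $c',c''>0$ such that an $r\times d$ matrix $\bm W$ with independent standard normal entries satisfies, with probability at least $1-c'e^{-c''r}$,
\[
\frac{\|\bm W\bm z\|}{\sqrt r}\ge\frac14\|\bm z\|-9\sqrt{\frac{\log d}{r}}\,\|\bm z\|_1\qquad\text{for all }\bm z\in\Re^d.
\]
\end{lemma}

\subsection{Reducing spike detection to SCCA}
Fix $c\ge1$. Let the integers $n,m,s_1,s_2$ and the rationals $\gamma_1,\gamma_2$ be functions of $k$ that are computable in time polynomial in $k$. Write $n_1:=n$ and $n_2:=m$. We call these parameters \emph{$c$-admissible} if, for all large $k$ and $i=1,2$,
\begin{equation}\label{eq:adm}
\min\{s_1,s_2\}=k^2,\qquad k^{1/c}s_i\le n_i\le k^c,\qquad k^{-c}\le\gamma_i\le1-1/c.
\end{equation}

Take $a:=c+1$. Round the entries of $\bm W$ to rationals with error at most $k^{-a-2}$. Call the result $\widetilde{\bm W}$, and let $\bm G:=\widetilde{\bm W}^\top\widetilde{\bm W}/r$. For $i=1,2$, define
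\[
\kappa_i:=\min\{k,\,n_i/s_i\},\qquad K_i:=\lfloor\kappa_is_i/k^2\rfloor.
\]
Then $\rho=\sqrt{\kappa_1\kappa_2}$. Since $s_i\ge k^2$ and $\kappa_i\ge1$, we also have
\begin{equation}\label{eq:K}
dK_i\le n_i,\qquad kK_i\le s_i,\qquad K_i\ge\frac{\kappa_is_i}{2k^2}\ge\frac{\kappa_i}2.
\end{equation}
Choose $d$ disjoint subsets of $[n_i]$, each of size $K_i$. Let $\bm J_i\in\{0,1\}^{d\times n_i}$ have their indicator vectors as rows, and set
\[
\bm\Sigma_i:=\gamma_i\bm I+\frac{1-\gamma_i}2\Big(\bm I-\frac{\bm J_i^\top\bm J_i}{K_i}+\frac{\kappa_i}{4K_i}\bm J_i^\top\bm G\bm J_i\Big).
\]
Choose a rational $\tau$ with $\gamma/2\le\tau\sqrt{K_1K_2}\le\gamma$. Our instance is
\begin{equation}\label{eq:instance}
\bm B:=\bm\Sigma_1,\qquad \bm C:=\bm\Sigma_2,\qquad \bm A:=\tau\bm J_1^\top\bm J_2.
\end{equation}

In words, each coordinate of the detection problem is split into $K_i$ copies. The objective sees only the sums over copies. The splitting lets us penalize $\bm G$ with a weight of order $\kappa_i$ while every single variable keeps variance at most one. The planted direction escapes this penalty in both groups at once.

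\begin{proposition}\label{prop:reduction}
Let the parameters be $c$-admissible and let $0<\delta<1/c$. Each of the following holds with probability $1-o(1)$ as $k\to\infty$.
\begin{enumerate}[(i)]
\item Under either distribution, \eqref{eq:instance} is an instance of \ref{scca} with $\bm B\succeq\gamma_1\Diag(\bm B)$ and $\bm C\succeq\gamma_2\Diag(\bm C)$;
\item under the planted distribution, $v^*\ge1/4$; and
\item under the null distribution, $v^*\le O(k^\delta\log k)\cdot\gamma/\rho$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix A.2. \qed

\begin{theorem}\label{thm:lower}
Assume Hypothesis~1. Fix $c$-admissible parameters and $\epsilon>0$. No randomized polynomial-time algorithm has ratio $s^{-\epsilon}\rho/\gamma$, for all large $k$, on the instances with these dimensions and budgets that satisfy $\bm B\succeq\gamma_1\Diag(\bm B)$ and $\bm C\succeq\gamma_2\Diag(\bm C)$. Nor can such an algorithm compute, on these instances, a number $\hat v$ with $v^*\le\hat v\le s^{-\epsilon}(\rho/\gamma)\,v^*$.
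\end{theorem}
\noindent\textit{Proof.}
Let $\beta:=s^{-\epsilon}\rho/\gamma$. Either kind of algorithm yields a number in $[v^*/\beta,v^*]$. By repeating it and taking the median, we may assume that it fails with probability $o(1)$. Choose $\delta<\min\{\epsilon,1/c\}$ and run it on \eqref{eq:instance}, stopping it at its polynomial time bound. By Proposition~\ref{prop:reduction}, with probability $1-o(1)$, the number is at least $k^{2\epsilon}\gamma/(4\rho)$ in the planted case and at most $O(k^\delta\log k)\gamma/\rho$ in the null case. For large $k$, a threshold separates the two. This contradicts Hypothesis~1. \qed

\smallskip
The second statement applies to the continuous relaxation of the mixed-integer semidefinite formulation in \cite{ldx}, and to any strengthening of it, whenever it can be built and solved in polynomial time.

Taking $n=m=k^3$, $s_1=s_2=k^2$, and constant $\gamma_1=\gamma_2$ gives $\rho=n^{1/3}$. With Corollary~\ref{cor:third}, this determines the exponent.

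\begin{corollary}
Fix $\gamma\in(0,1)$. On $(\gamma,\gamma)$-regular instances, \ref{scca} can be approximated in polynomial time with ratio $O(\min\{n,m\}^{1/3})$. Under Hypothesis~1, the exponent $1/3$ cannot be lowered.
\end{corollary}

\section{NP-hardness without multicollinearity}\label{sec:np}
For sparse regression, a lower bound on the smallest eigenvalue of the correlation matrix already gives a constant ratio \cite{daskempe}. We now show that, unless $\mathrm P=\mathrm{NP}$, this has no analogue for \ref{scca}.

The starting point is the hardness of comparing a Euclidean seminorm with the $\ell_1$ norm on a subspace; see Bhattiprolu \cite{bhattiprolu}. We need a polynomial bound on the entries, so we include a direct proof of the following form.

\begin{proposition}\label{prop:gap}
Fix an integer $g\ge2$. Given rational matrices $\bm F,\bm M$ with $d$ columns and $\|\bm M\|_F\le d^{O(1)}$, it is NP-hard to distinguish between the following cases:
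\begin{enumerate}[(i)]
\item some nonzero $\bm w\in\ker\bm F$ satisfies $\|\bm M\bm w\|\ge g\|\bm w\|_1$;
\item every $\bm w\in\ker\bm F$ satisfies $\|\bm M\bm w\|\le\|\bm w\|_1/g$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix A.3. \qed

\begin{theorem}\label{thm:np}
For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish instances of \ref{scca} with $v^*\ge1-\epsilon$ from instances with $v^*\le\epsilon$. This holds even if $\bm B\succeq(1-\epsilon)\Diag(\bm B)$, $\bm C=\bm I$, and $s_2=m$.
\end{theorem}
\noindent\textit{Proof.}
Take an instance from Proposition~\ref{prop:gap} with $g\ge2/\epsilon$. Let $\bm P$ be the orthogonal projector onto the row space of $\bm F$. Choose polynomially bounded integers $\Lambda,L$ with
\[
\Lambda\ge g\big(\sqrt d+\|\bm M\|_F\big),\qquad L^2\ge\max\{2d,\ 2\Lambda^2/\epsilon\}.
\]
Set $s_1:=L^2$ and $n:=ds_1$. Partition $[n]$ into $d$ groups of size $s_1$, and let $\bm J$ have their indicator vectors as rows. Let $m=s_2$ be the number of rows of $\bm M$, and define
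\[
\bm A:=\frac1L\bm J^\top\bm M^\top,\qquad \bm B:=\bm I+\frac{\Lambda^2}{L^2}\bm J^\top\bm P\bm J+\bm A\bm A^\top,\qquad \bm C:=\bm I.
\]
The joint matrix is positive semidefinite because $\bm B\succeq\bm A\bm A^\top$. Also, $B_{ii}\le1+2\Lambda^2/L^2\le1+\epsilon$, so $\bm B\succeq\bm I\succeq(1-\epsilon)\Diag(\bm B)$. Writing $\bm w:=\bm J\bm x/L$ and optimizing over $\bm y$, we obtain
\begin{equation}\label{eq:value}
(v^*)^2=\max_{0<\|\bm x\|_0\le s_1}\ \frac{\|\bm M\bm w\|^2}{\|\bm M\bm w\|^2+\|\bm x\|^2+\Lambda^2\|\bm P\bm w\|^2}.
\end{equation}

In case (i), take the promised $\bm w$. For each $w_j\ne0$, let $t_j:=\lceil s_1|w_j|/(2\|\bm w\|_1)\rceil$, and give $t_j$ coordinates of group $j$ the value $Lw_j/t_j$. Set all other coordinates to zero. The resulting $\bm x$ satisfies $\bm J\bm x/L=\bm w$ and
\[
\|\bm x\|_0\le\frac{s_1}2+d\le s_1,\qquad \|\bm x\|^2=\sum_{j:\,w_j\ne0}\frac{s_1w_j^2}{t_j}\le2\|\bm w\|_1^2.
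\]
By \eqref{eq:value}, $(v^*)^2\ge g^2/(g^2+2)\ge1-\epsilon$. Hence $v^*\ge1-\epsilon$.

In case (ii), let $\|\bm x\|_0\le s_1$. Then $\|\bm w\|_1\le\|\bm x\|_1/L\le\|\bm x\|$. Since $\bm w-\bm P\bm w\in\ker\bm F$,
\[
\|\bm M\bm w\|\le\frac{\|\bm w\|_1+\sqrt d\,\|\bm P\bm w\|}g+\|\bm M\|_F\|\bm P\bm w\|\le\frac{\|\bm x\|+\Lambda\|\bm P\bm w\|}g.
\]
By \eqref{eq:value}, $(v^*)^2\le2/g^2\le\epsilon^2$. \qed

\section*{Appendix A: Proofs}
\subsection*{A.1 \ \ Proof of Proposition~\ref{prop:starts}}
\noindent\textit{Proof.}
Let $(\bm x^*,\bm y^*)$ be optimal and let $\bm b:=\bm A^\top\bm x^*$, so that $v^*=\bm b^\top\bm y^*$. By \eqref{eq:regular},
\begin{equation}\label{eq:opt}
\|\bm x^*\|_1\le\sqrt{\frac{s_1}{\gamma_1}},\qquad N_1(\bm x^*)\le\frac2{\sqrt{\gamma_1}},\qquad \|\bm x^*\|_{\bm B+\lambda_1\bm I}^2\le1+\frac{\lambda_1}{\gamma_1}\le\frac{2\lambda_1}{\gamma_1}.
\end{equation}
The corresponding bounds hold for $\bm y^*$. Moreover, $N_1(\bm e_i)\le2$ and $N_2(\bm e_j)\le2$. By the Cauchy--Schwarz inequality, all $\bm x,\bm y$ satisfy
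\begin{equation}\label{eq:N}
N_1(\bm x)\le\sqrt2\,\|\bm x\|_{\bm B+\lambda_1\bm I},\qquad N_2(\bm y)\le\sqrt2\,\|\bm y\|_{\bm C+\lambda_2\bm I}.
\end{equation}

\noindent\textbf{Part (i).} Inequality \eqref{eq:round} for the vectors (a) gives $|b_j|\le4\alpha/\sqrt{\gamma_1}$ for all $j$. Hence $v^*\le\|\bm b\|_\infty\|\bm y^*\|_1\le4\alpha\sqrt{s_2}/\gamma$.

\smallskip
\noindent\textbf{Part (ii).} Call $\bm a\in\Re^m$ an \emph{atom} if $\bm H\bm a$ is a starting vector. By \eqref{eq:N}, $N_2(\bm H\bm a)\le\sqrt2\|\bm a\|_{\bm H}$. So \eqref{eq:round} shows that every atom satisfies
\begin{equation}\label{eq:atom}
|\bm x^\top\bm A\bm H\bm a|\le\sqrt2\,\alpha\,N_1(\bm x)\,\|\bm a\|_{\bm H}\qquad\text{for all }\bm x.
\end{equation}
We claim that $\bm b$ has an expansion in atoms
\begin{equation}\label{eq:expansion}
\bm b=\sum_\ell\theta_\ell\bm a_\ell\qquad\text{with}\qquad \sum_\ell|\theta_\ell|\,\|\bm a_\ell\|_{\bm H}\le4\alpha\sqrt{s/\gamma_1}.
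\end{equation}

Suppose first that $s=s_1$. Use $\bm b=\sum_ix_i^*\bm A^\top\bm e_i$, whose terms are atoms by (b). Taking $\bm a=\bm A^\top\bm e_i$ and $\bm x=\bm e_i$ in \eqref{eq:atom} gives $\|\bm a\|_{\bm H}^2\le2\sqrt2\alpha\|\bm a\|_{\bm H}$. Hence $\|\bm A^\top\bm e_i\|_{\bm H}\le2\sqrt2\alpha$, and \eqref{eq:expansion} follows from \eqref{eq:opt}.

Suppose next that $s=s_2$. Write $\bm U\bm x^*=\sum_{\bm\xi}\beta_{\bm\xi}\bm\xi$ in the basis used in (d), so that $\sum_{\bm\xi}\beta_{\bm\xi}^2\le1$. By \eqref{eq:split},
\[
\bm b=\sum_ix_i^*\,\bm R^\top\bm e_i+\sum_{\bm\xi}\beta_{\bm\xi}\,\bm Q^\top\bm\xi.
\]
This is an expansion in atoms by (c) and (d). Lemma~\ref{lem:round} for the vectors (a) shows that the final fit of each target $\bm V\bm e_j$ has length at most $2\alpha$. Lemma~\ref{lem:fs} then gives
\[
\|\bm q_j\|\le2\alpha,\qquad |R_{ij}|\le2\alpha/\sqrt{s_1}.
\]
Since $\bm H\preceq(s_2/m)\bm I$, it follows that
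\[
\|\bm R^\top\bm e_i\|_{\bm H}\le2\alpha\sqrt{\frac{s_2}{s_1}},\qquad
\sum_{\bm\xi}\|\bm Q^\top\bm\xi\|_{\bm H}^2\le\frac{s_2}m\|\bm Q\|_F^2\le4\alpha^2s_2.
\]
By \eqref{eq:opt} and Cauchy--Schwarz, the sum in \eqref{eq:expansion} is at most $2\alpha\sqrt{s_2/\gamma_1}+2\alpha\sqrt{s_2}$. Since $\gamma_1\le1$, this proves the claim.

Combining \eqref{eq:opt}, \eqref{eq:atom}, and \eqref{eq:expansion} yields
\[
\|\bm b\|_{\bm H}^2=\sum_\ell\theta_\ell\,(\bm x^*)^\top\bm A\bm H\bm a_\ell\le\frac{2\sqrt2\,\alpha}{\sqrt{\gamma_1}}\cdot4\alpha\sqrt{\frac s{\gamma_1}}=\frac{8\sqrt2\,\alpha^2\sqrt s}{\gamma_1}.
\]
Finally,
\[
(v^*)^2\le\|\bm b\|_{\bm H}^2\,\|\bm y^*\|_{\bm C+\lambda_2\bm I}^2\le\frac{16\sqrt2\,\alpha^2\lambda_2\sqrt s}{\gamma_1\gamma_2},
\]
and $16\sqrt2<25$.

\smallskip
\noindent\textbf{Part (iii).} Substituting $(\bm x^*,\bm y^*)$ into \eqref{eq:ridge} and using \eqref{eq:opt} gives $\gamma v^*\le2\sigma\sqrt{\lambda_1\lambda_2}$. Applying \eqref{eq:round} and \eqref{eq:N} to $(\bm x^0,\bm y^0)$ gives $4\sigma/5\le2\alpha$. Together these prove the bound. \qed

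\subsection*{A.2 \ \ Proof of Proposition~\ref{prop:reduction}}
\noindent\textit{Proof.}
For $\bm x\in\Re^{n_i}$, let $\bm z:=\bm J_i\bm x/\sqrt{K_i}$. The matrix $\bm J_i/\sqrt{K_i}$ has orthonormal rows. Hence $\|\bm z\|\le\|\bm x\|$, and
\begin{equation}\label{eq:form}
\bm x^\top\bm\Sigma_i\bm x=\gamma_i\|\bm x\|^2+\frac{1-\gamma_i}2\Big(\|\bm x\|^2-\|\bm z\|^2+\frac{\kappa_i}4\,\bm z^\top\bm G\bm z\Big).
\end{equation}
Since $\|\bm W-\widetilde{\bm W}\|_F\le\sqrt{rd}\,k^{-a-2}$, rounding has the effect
\begin{equation}\label{eq:precision}
\Big|\,\|\bm z\|_{\bm G}-\|\bm W\bm z\|/\sqrt r\,\Big|\le k^{-a-1}\|\bm z\|\qquad\text{for all }\bm z\in\Re^d.
\end{equation}

\noindent\textbf{Part (i).} By \eqref{eq:form}, $\bm\Sigma_i\succeq\gamma_i\bm I$. The spectral norm of $\bm A$ is $\tau\sqrt{K_1K_2}\le\sqrt{\gamma_1\gamma_2}$. So the joint matrix is positive semidefinite.

Under either distribution, conditioning on $\bm u$ in the planted case, each column of $\bm W$ has independent centered normal entries of variance at most one. The $\chi^2$ tail bound, a union bound, and \eqref{eq:precision} give $\max_jG_{jj}\le2$ with probability $1-o(1)$. In that event $\kappa_iG_{jj}/(4K_i)\le1$ by \eqref{eq:K}. So every diagonal entry of $\bm\Sigma_i$ is at most one, and $\bm\Sigma_i\succeq\gamma_i\Diag(\bm\Sigma_i)$.

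\smallskip
\noindent\textbf{Part (ii).} The variable $\|\bm W\bm u\|^2$ is distributed as $k^{-a}\chi_r^2$. By \eqref{eq:precision}, $\bm u^\top\bm G\bm u\le4k^{-a}$ with probability $1-o(1)$. Let
\[
\bm x:=\bm J_1^\top\bm u/\sqrt{K_1},\qquad \bm y:=\bm J_2^\top\bm u/\sqrt{K_2}.
\]
These unit vectors have $kK_1\le s_1$ and $kK_2\le s_2$ nonzero entries, and both have $\bm z=\bm u$. Since $\kappa_1\le k$ and $a=c+1$, \eqref{eq:form} gives
\[
\bm x^\top\bm B\bm x\le\gamma_1+k^{-c}/2\le2\gamma_1.
\]
Likewise $\bm y^\top\bm C\bm y\le2\gamma_2$. Also, $\bm x^\top\bm A\bm y=\tau\sqrt{K_1K_2}\ge\gamma/2$. Normalizing the two vectors gives $v^*\ge1/4$.

\smallskip
\noindent\textbf{Part (iii).} By Lemma~\ref{lem:rwy} and \eqref{eq:precision}, with probability $1-o(1)$,
\[
\|\bm z\|\le5\|\bm z\|_{\bm G}+45\sqrt{\frac{\log d}r}\,\|\bm z\|_1\qquad\text{for all }\bm z\in\Re^d.
\]
Let $\|\bm x\|_0\le s_i$, $\bm x^\top\bm\Sigma_i\bm x\le1$, and $\bm z=\bm J_i\bm x/\sqrt{K_i}$. By \eqref{eq:K},
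\[
\|\bm z\|_1^2\le\frac{s_i}{K_i}\|\bm x\|^2\le\frac{2k^2}{\kappa_i}\|\bm x\|^2.
\]
With $\Delta:=8100\,k^\delta\log d$, the last two displays give
\[
\|\bm z\|^2\le50\,\bm z^\top\bm G\bm z+\frac\Delta{\kappa_i}\|\bm x\|^2.
\]
Since $\kappa_i\ge k^{1/c}$ and $\delta<1/c$, we have $200\le\Delta\le\kappa_i/2$ for large $k$. Subtracting $(\Delta/\kappa_i)\|\bm z\|^2$ from both sides, we get
\[
\frac12\|\bm z\|^2\le\frac\Delta{\kappa_i}\Big(\|\bm x\|^2-\|\bm z\|^2+\frac{\kappa_i}4\,\bm z^\top\bm G\bm z\Big)\le\frac{2c\Delta}{\kappa_i}.
\]
The last step uses \eqref{eq:form} and $1-\gamma_i\ge1/c$. Consequently, every feasible pair satisfies
\[
\bm x^\top\bm A\bm y\le\gamma\,\frac{\|\bm J_1\bm x\|}{\sqrt{K_1}}\,\frac{\|\bm J_2\bm y\|}{\sqrt{K_2}}\le\frac{4c\Delta\gamma}{\sqrt{\kappa_1\kappa_2}}=\frac{4c\Delta\gamma}\rho.
\]
This is the claimed bound. \qed

\subsection*{A.3 \ \ Proof of Proposition~\ref{prop:gap}}
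\noindent\textit{Proof.}
An instance of Label Cover consists of a biregular bipartite graph on $\mathcal U\cup\mathcal V$ and a map $\pi_{uv}:[h]\to[h]$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$. For every $\eta>0$, there is a constant $h$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges \cite{almss,raz,feige}. We take $\eta:=(12g^2)^{-2}$ and $t:=32\cdot2^h/\eta$.

For $\bm f=(\bm f_v)_{v\in\mathcal V}$ with $\bm f_v\in\Re^h$, define the seminorm
\[
T(\bm f):=\Big(\E_{u\in\mathcal U}\big\|\E_{v\sim u}\,\pi_{uv}\bm f_v\big\|^2\Big)^{1/2},
\]
where $\pi_{uv}$ acts linearly by $\bm e_j\mapsto\bm e_{\pi_{uv}(j)}$. The construction makes it expensive for $\bm f$ to concentrate on a few vertices. It samples coordinates at all scales, as in max-stable sketches \cite{andoni}.

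\smallskip
\noindent\textbf{Construction.} Let $\bm z(\bm f)\in\Re^N$ list the numbers $\bm\omega^\top\bm f_v$ for $v\in\mathcal V$ and $\bm\omega\in\{\pm1\}^h$. Pad it with zeros so that $N$ is a power of two with $N\le2^{h+1}|\mathcal V|$. Let $\ell$ be the least integer with $4^\ell>N$.

Let $I$ be a disjoint union of blocks, with $t$ blocks of size $4^j$ at each level $j=0,\dots,\ell$. Write $j(i)$ for the level of $i\in I$. Standard constructions \cite{abi} give, in polynomial time,
\begin{itemize}
\item a family $\Phi$ of maps $I\to[N]$ whose values are uniform and pairwise independent; and
\item a family $\Omega$ of vectors in $\{\pm1\}^I$ whose entries are uniform and four-wise independent.
\end{itemize}
Let the columns of $\bm S$ be all vectors obtained from a member of $\Omega$ by negating any set of blocks. There are $2^{t(\ell+1)}|\Omega|$ columns, which is polynomial in $N$.

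For $\phi\in\Phi$, let $\bm y_\phi(\bm f):=\big(2^{-j(i)}z_{\phi(i)}(\bm f)\big)_{i\in I}$. The variables and the equations defining $\ker\bm F$ are
\[
\bm w=\Big(\frac{\bm f}{|\mathcal V|},\ \Big(\frac{\bm a_\phi}{|\Phi|}\Big)_{\phi\in\Phi}\Big),\qquad \bm S\bm a_\phi=\bm y_\phi(\bm f)\quad\text{for all }\phi\in\Phi.
\]
Thus $\|\bm w\|_1=\E_v\|\bm f_v\|_1+\E_\phi\|\bm a_\phi\|_1$. Let $\bm M\bm w$ be a rational multiple of $(\E_{v\sim u}\pi_{uv}\bm f_v)_{u\in\mathcal U}$, scaled so that $\|\bm M\bm w\|=\mu T(\bm f)$ with $3g\le\mu\le4g$. Every column of $\bm M$ has length at most $4g|\mathcal V|$, so $\|\bm M\|_F$ is polynomially bounded.

\smallskip
\noindent\textbf{Completeness.} We first show that every $\bm y\in\Re^I$ whose blocks have length at most one equals $\bm S\bm a$ for some $\bm a$ with $\|\bm a\|_1\le\sqrt3$.

Fix $\bm\zeta\in\Re^I$ and a block $\beta$. For $\bm\omega\in\Omega$, the variable $X:=\bm\omega_\beta^\top\bm\zeta_\beta$ has $\E X^2=\|\bm\zeta_\beta\|^2$ and $\E X^4\le3\|\bm\zeta_\beta\|^4$. H\"older's inequality gives $\E|X|\ge\|\bm\zeta_\beta\|/\sqrt3$. Therefore
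\[
\|\bm S^\top\bm\zeta\|_\infty=\max_{\bm\omega\in\Omega}\sum_\beta|\bm\omega_\beta^\top\bm\zeta_\beta|\ge\frac1{\sqrt3}\sum_\beta\|\bm\zeta_\beta\|\ge\frac{\bm y^\top\bm\zeta}{\sqrt3}.
\]
The columns of $\bm S$ are closed under negation. By the separation theorem, $\bm y/\sqrt3$ lies in their convex hull, as required.

Now take a labeling that satisfies all edges, and let $\bm f_v$ be the coordinate vector of the label of $v$. Then $T(\bm f)=1$ and $\|\bm z(\bm f)\|_\infty\le1$. So every block of every $\bm y_\phi(\bm f)$ has length at most one. We obtain $\bm w\in\ker\bm F$ with $\|\bm w\|_1\le1+\sqrt3\le3$ and $\|\bm M\bm w\|\ge3g$. This is case (i).

\smallskip
\noindent\textbf{Soundness.} Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Let $\bm w\in\ker\bm F$ with $\|\bm w\|_1\le1$, and write $\bm z=\bm z(\bm f)$. The entries of $\bm S$ are $\pm1$, so $\E_\phi\|\bm y_\phi(\bm f)\|_\infty\le1$.

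Let $Z$ count the entries of $\bm y_\phi(\bm f)$ that exceed $2$ in absolute value. Markov's inequality gives $\Pr(Z>0)\le1/2$. Pairwise independence gives $\E Z^2\le\E Z+(\E Z)^2$, and hence $\Pr(Z>0)\ge\E Z/(1+\E Z)$. Thus
\[
1\ge\E Z=\frac tN\sum_{\nu\in[N]}\ \sum_{j=0}^\ell4^j\,\mathbf 1\big\{|z_\nu|>2^{j+1}\big\}.
\]
Since $4^\ell>N$, no entry has $|z_\nu|>2^{\ell+1}$. If $|z_\nu|>2$, then the largest $j$ with $|z_\nu|>2^{j+1}$ satisfies $4^j\ge z_\nu^2/16$. It follows that
\[
\sum_{\nu:\,|z_\nu|>2}z_\nu^2\le\frac{16N}t\le\eta|\mathcal V|.
\]

Write $\bm f=\bm f'+\bm f''$, where $\bm f''$ keeps the vertices with $\|\bm f_v\|_1>2$. Each $\|\bm f_v\|_1$ is an entry of $\bm z$. By Jensen's inequality and biregularity,
\[
T(\bm f'')^2\le\E_v\|\bm f_v''\|_1^2\le\eta.
\]
For $\bm f'$, take absolute values entrywise. Then $|\bm f_v'|/2$ and $\bm p_u:=\E_{v\sim u}\pi_{uv}|\bm f_v'|/2$ are sub-probability vectors. Label each $u$ by the position of a largest entry of $\bm p_u$. Label each $v$ at random according to $|\bm f_v'|/2$, assigning the leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\E_u\|\bm p_u\|_\infty$, which is therefore at most $\eta$. Hence
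\[
T(\bm f')^2\le4\,\E_u\|\bm p_u\|^2\le4\,\E_u\|\bm p_u\|_\infty\le4\eta.
\]
We conclude that $\|\bm M\bm w\|\le4g\cdot3\sqrt\eta=1/g$. This is case (ii). \qed

\subsection*{A.4 \ \ Low-degree evidence for Hypothesis 1}
This calculation is not used in any proof. Let $\mathcal L^{\le D}$ be the projection of the planted-to-null likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null distribution. The formula of \cite{bkw} for spiked Wishart models reads
\[
\|\mathcal L^{\le D}\|^2=\sum_{0\le j\le D/2}\frac{\prod_{i=0}^{j-1}(r/2+i)}{j!}\,(1-k^{-a})^{2j}\,\E\,(\bm u^\top\bm u')^{2j},
\]
where $\bm u'$ is an independent copy of $\bm u$.

Let $X$ be the size of the intersection of the two supports. Since $d=k^2$, all factorial moments of $X$ are at most one, so $\E X^j\le j^j$. Averaging over the signs gives $\E(\bm u^\top\bm u')^{2j}\le2^jj!\,j^j/k^{2j}$. The term with index $j\ge1$ is therefore at most $((r+2j)j/k^2)^j$. For $D\le k^{\delta/2}$, we get $\|\mathcal L^{\le D}\|^2=1+o(1)$. So for every polynomial of degree at most $k^{\delta/2}$, the two means differ by only $o(1)$ times its null standard deviation.

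\section*{Appendix B: Implementation of the approximation algorithm}
\begin{algorithm}[H]
\caption{Multi-start forward selection for \ref{scca}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrices $\bm A,\bm B,\bm C$ and integers $s_1\in[n]$, $s_2\in[m]$
\For{each of the two orders of the groups}
\State Run forward selection on $\bm U$ with each target $\bm V\bm e_j$, and form $\bm Q,\bm R$ by \eqref{eq:split}
\For{each starting vector $\bm y$ in (a)--(e)}
\State Let $\bm p$ be the final fit of forward selection on $\bm U$ with target $\bm V\bm y$
\State Let $\bm p'$ be the final fit of forward selection on $\bm V$ with target $\bm p$
\State Record the score of $\bm y$ and the coefficients of $\bm p$ and $\bm p'$
\EndFor
\EndFor
\State \textbf{Output:} The recorded pair with the largest score, scaled to unit variance, or $(\bm0,\bm0)$ if all scores vanish
\end{algorithmic}
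\end{algorithm}

The algorithm performs $O(n+m)$ forward selections. It never needs the factors $\bm U,\bm V$ themselves. Each vector is stored as a combination of their columns, and inner products are computed from $\bm A,\bm B,\bm C$.

All steps before the final scaling can be done in rational arithmetic with polynomial bit length. A score is unchanged when its starting vector is multiplied by a nonzero scalar, so an unnormalized Gram--Schmidt basis suffices in (d). Squared scores are rational and can be compared exactly. The initial rescaling to unit diagonal is avoided by replacing $\bm I$ with $\Diag(\bm B)$ or $\Diag(\bm C)$ in the ridge terms.

It remains to compute (e). If $\bm A=\bm0$, any nonzero pair works. Otherwise, $\sigma^2$ is the least $\theta$ for which
\[
\theta(\bm C+\lambda_2\bm I)-\bm A^\top(\bm B+\lambda_1\bm I)^{-1}\bm A\succeq\bm0.
\]
Bisection finds a rational $\theta\in[16\sigma^2/25,\sigma^2)$. Symmetric Gaussian elimination then finds a rational vector $\bm y^0$ on which the displayed quadratic form is negative. Together with $\bm x^0:=(\bm B+\lambda_1\bm I)^{-1}\bm A\bm y^0$, it satisfies (e).

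\end{document}
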